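# A Short Proof of the Amortized Bounds for Non-Blocking Doubly-Linked Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei showed that a doubly-linked list accessed through cursors has a linearizable, non-blocking implementation from single-word compare&swap in which moves only read shared memory. Excluding garbage collection, a move takes $O(1)$ amortized steps and an update $op$ takes $O(\dot c(op))$, where $\dot c(op)$ is the largest number of cursors active simultaneously during $op$. We give a short, complete proof of this theorem by means of a different implementation of the same specification. Cursors are placed on the edges between items, and an update that has claimed an edge never gives it back. Correctness follows from one structural lemma, and two counting arguments replace the potential function of the original analysis.

## 1 Introduction

Changing a doubly-linked list means changing two pointers, while a compare&swap (CAS) instruction changes only one. This makes it hard to build a list that is *linearizable* [6], so that operations appear atomic, and *non-blocking*, so that operations keep completing as long as processes keep taking steps. It is harder still to bound the work that processes waste when they get in each other's way.

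Shafiei [8] solved both problems for a list in which processes keep their places with *cursors*. The *moves*, moveLeft and moveRight, shift a cursor by one item. The *updates*, insertBefore and delete, change the list at a cursor. A cursor keeps a place in the list when another process deletes its item, and its owner is told of the change.

We use her model. Finitely many asynchronous processes, which may crash, communicate by atomic reads, writes and single-word CAS steps. A fresh object of constant size can be allocated in $O(1)$ steps, and garbage collection is not counted. A cursor is *active* from the time its creation takes effect until its destruction does, and $\dot c(op)$ is the largest number of cursors active simultaneously during $op$. An update is *pending* if it has been invoked but has not yet taken effect.

**Theorem 1.** *In this model, the list specified in Section 3 has an implementation with the following properties.*

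1. *It is linearizable and non-blocking.*
2. *Operations other than updates only read shared memory.*
3. *A finite execution with $N$ operations, finished or not, has $O(N+\sum_u \dot c(u))$ steps, where $u$ ranges over the updates. That is, an update $u$ has amortized cost $O(\dot c(u))$ and every other operation has amortized cost $O(1)$.*
4. *An update helps only updates that overlap it in time. If no two pending updates ever have their cursors at equal or adjacent items, then no update helps another, and each performs at most four CAS steps, all successful.*

This is the result of [8], with four CAS steps for an uncontended update in place of five. We prove it for a new implementation, and do not re-verify the code of [8] or use any of its lemmas. Three choices make the proof short.

- **Nothing is undone.** In [8], an update flags three nodes and aborts if it meets a conflict. The conflicting attempt may itself abort, and paying for such cascades is the hardest part of that analysis. Here an update claims at most two edges, permanently.
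- **Both pointers change before an update takes effect.** The update then takes effect at a single write. The two directions are symmetric, so moveLeft needs no argument of its own.
- **Cursors sit on edges.** Recovering a cursor, detecting that it is invalid and retrying a failed update all become one action: stepping from a dead edge to its replacement.

## 2 Related Work

To our knowledge, the only earlier proof of these bounds for this list is Shafiei's [8, 9]. It adapts the analysis of search trees by Ellen, Fatourou, Helga and Ruppert [2], which Ko [7] later extended to chromatic trees. The arXiv version of [8] sketches a correctness proof and defines a three-part potential function, deferring the details of both to a technical report. We take from it the specification, the idea of leaving forwarding information for cursors in removed objects, and the charging of each forwarding step to the update that caused it.

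Sundell and Tsigas [10] gave an earlier doubly-linked list from single-word CAS, in which moves may have to modify shared memory. Wei, Blelloch, Fatourou and Ruppert [13] gave a simple doubly-linked list for a more restricted interface, in which items are added only at one end.

Our ingredients also have precedents. Valois [12] placed auxiliary objects between the items of a singly-linked list. Helping through descriptors goes back to Turek, Shasha and Prakash [11] and Barnes [1]. Our deletion follows the singly-linked list of Fomitchev and Ruppert [3], where a deletion irrevocably flags the link entering its node and recursively helps any deletion blocking it on the right. Letting a status field choose between an old and a new version comes from the transactional memory of Herlihy, Luchangco, Moir and Scherer [5]. The count of overlapping operations in Lemma 7 is the observation of Gibson and Gramoli [4] that interval contention and point contention agree up to a factor of two when summed over an execution.

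## 3 The Sequential Specification

We restate the specification of [8]. The state is a pair $(L,S)$. Here $L$ is a sequence of distinct items, each with a value, that ends in a special item EOL, and $S$ is the set of active cursors. Initially $L=\langle\mathrm{EOL}\rangle$ and $S$ is empty. A cursor $c$ has an item $c.item$ of $L$ and two bits, $c.invDel$ and $c.invIns$. Only its creator may use it, and only while it is active.

The operation createCursor adds a cursor at the first item, resetCursor($c$) returns $c$ to the first item, and destroyCursor($c$) removes $c$ from $S$. The other five operations return invalidCursor if $c.invDel$ is set, and insertBefore also does so if $c.invIns$ is set. Otherwise they act as follows, where $y=c.item$.

- get($c$) returns the value of $y$.
- moveLeft($c$) and moveRight($c$) put $c$ at the neighbour of $y$ in the given direction and return true. If there is no such neighbour, they return false.
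- insertBefore($c,val$) adds an item with value $val$ directly before $y$, sets $invIns$ in every other cursor at $y$, and returns true.
- delete($c$) returns false if $y=\mathrm{EOL}$. Otherwise it removes $y$, advances every cursor at $y$ to the next item, sets $invDel$ in each of these cursors except $c$, and returns true.

Every operation leaves both bits of its own cursor false, whatever its response.

## 4 The Non-blocking Implementation

Each item is a Node, and one more Node, $head$, precedes all items. We call $head$ and EOL *sentinels*. Consecutive nodes $x$ and $y$ are joined by an Edge object, written $(x,y)$, whose left and right *ends* are $x$ and $y$. A node has a *link* to the edge on each side of it, except that each sentinel has only one side. A cursor at $y$ stores the edge whose right end is $y$. For $d\in\{\mathit{left},\mathit{right}\}$, we write $-d$ for the opposite direction.

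An update replaces *old* edges by *new* ones, as described by an Info object. There are two constructors.

| Info | old[left] | old[right] | new[left] | new[right] |
|---|---|---|---|---|
| insertion($e,val$), where $e=(x,y)$ | $e$ | $e$ | $(x,n)$ | $(n,y)$ |
| deletion($e,f$), where $e=(x,y)$ and $f=(y,z)$ | $e$ | $f$ | $(x,z)$ | the same edge $(x,z)$ |

The new edges are freshly allocated, and their $maker$ field points to the Info. The node $n$ is also fresh. It has value $val$ and links to the two new edges.

Initially, $head$ and EOL are linked to a single edge whose maker is a dummy Info with $done$ set to true. The only shared fields that ever change are $link$, $owner$ and $done$. The constant *reserved* is a pointer to a fixed object that is not an Info, so no word needs a tag or counter. Figure 1 gives the code. A CAS returns whether it succeeded, and destroyCursor does nothing to shared memory.

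```
type Node    val;  link[left], link[right]: Edge
type Edge    end[left], end[right]: Node;  maker: Info;
             owner: null, reserved or an Info          ▷ initially null
type Info    old[left], old[right], new[left], new[right]: Edge;
             done: Boolean                             ▷ initially false
type Cursor  edge: Edge                                ▷ in local memory

createCursor (for a fresh c) and resetCursor(c):
 1  c.edge ← edgeAt(head, right)

op = get(c), moveLeft(c), moveRight(c), insertBefore(c, val) or delete(c):
 2  invDel ← false;  invIns ← false
 3  loop
 4     e ← c.edge
 5     if op is a move in direction d and e.end[d] is not a sentinel then
          f ← edgeAt(e.end[d], d)
 6     I ← e.owner
 7     if I is not an Info or not I.done then
 8        if invDel or (invIns and op is insertBefore) then return invalidCursor
 9        if op is get then return e.end[right].val
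10        if op is a move in direction d then
11           if e.end[d] is a sentinel then return false
12           c.edge ← f;  return true
13        if op is delete and e.end[right] = EOL then return false
14        won ← CAS(e.owner, null,
                    (if op is delete then reserved else insertion(e, val)))
15        I ← help(e)
16        if won then { c.edge ← I.new[right];  return true }
17     c.edge ← I.new[right]                           ▷ I has replaced e
18     if I is an insertion then invIns ← true
19     else if e = I.old[left] then invDel ← true

edgeAt(v, d):
20  h ← v.link[d]
21  if h.maker.done then return h else return h.maker.old[−d]

help(e):
22  while e.owner = reserved
23     f ← edgeAt(e.end[right], right)
24     CAS(f.owner, null, deletion(e, f))
25     help(f)
26  I ← e.owner
27  if not I.done then
28     I.old[left].owner ← I
29     for d in {left, right}:
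          CAS(I.old[d].end[d].link[−d], I.old[d], I.new[d])    ▷ link CAS
30     I.done ← true
31  return I
```

**Figure 1.** The implementation.

**Description of the Algorithms.** Updates at $y$ compete at line 14 for the edge $e$ entering $y$. An insertion needs only this edge. A deletion also needs the edge leaving $y$, which it or a helper obtains at line 24, after completing any updates that get there first. Lines 28–30 then carry out the replacement. Between lines 29 and 30 a link may point to an edge that is not yet in the list, in which case edgeAt returns the edge about to be replaced. An operation whose edge has been replaced follows the replacement at lines 17–19 and starts over.

Only updates reach line 14, so Property 2 of Theorem 1 is immediate.

## 5 Correctness Proof

An edge is *claimed* when a CAS on its $owner$ succeeds at line 14 or 24. If that CAS stores an Info, the Info is *installed*. An Info *commits* when its $done$ field first becomes true, and it is *open* while it is installed but has not committed. An edge is *born* when its maker commits; the initial edge is born at the start. A committing Info *kills* its old edges. An edge is *live* if it has been born and not killed.

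### Part 1: Claiming Edges

**Observation 2.**

1. *Every edge stored in a cursor, in a variable $e$ or $f$, or in an $old$ field has been born.*
2. *An $owner$ field leaves null only by a claim, and afterwards it changes only to an Info. If $e.owner$ is an Info, that Info is installed and has $e$ as an old edge.*
3. *The old edges of an installed Info $I$ have been claimed: $I.old[\mathit{right}]$ by the installation of $I$ and, if $I$ is a deletion, $I.old[\mathit{left}]$ with the value reserved.*
4. *Only installed Infos commit, and help($e$) returns an Info that has killed $e$.*
5. *The owner of a killed edge is an Info. Hence a born edge whose owner is null or reserved is live.*

*Proof.* We check the statements together, by induction on the execution.

For Statement 1, such an edge is either copied from another of the listed places, or its maker was seen or made to be done at line 7, 21, 27 or 30. Statement 3 follows from lines 14, 22 and 24.

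Every call help($e$) follows a CAS that leaves $e.owner$ non-null, and its loop ends only when $e.owner$ is not reserved. So line 26 reads an installed Info with old edge $e$, which gives Statement 4. Line 28 is the only write to an $owner$ field other than a claim. It stores this Info in one of its old edges, which is already claimed. This gives Statement 2.

Finally, an Info is stored in the $owner$ field of each of its old edges before it commits, by its installation and line 28. This gives Statement 5. ∎

### Part 2: The Path and the Links

The next lemma shows that the live edges form a path $P$. For a node $v$ on $P$, let $cur(v,d)$ be the edge of $P$ on side $d$ of $v$. If $v$ leaves $P$, then $cur(v,d)$ keeps its last value.

**Lemma 3.** *The following hold at all times.*

1. *The live edges, directed from left to right, form a path $P$ from $head$ to EOL. A node that leaves $P$ never returns.*
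2. *No edge is an old edge of two installed Infos.*
3. *For each side $d$ of a node $v$ that has been on $P$, $v.link[d]$ is either $cur(v,d)$ or the unborn edge $I.new[-d]$ of an open Info $I$ with $I.old[-d]=cur(v,d)$.*
4. *A call edgeAt($v,d$) returns an edge that equals $cur(v,d)$ at some time during the call.*

*Proof.* The statements hold initially. Assume that they hold up to some step. Then the old edges of an open Info are live, because they are born and no other Info can kill them. Also, the two old edges of a deletion meet at a node, by line 23 and Statement 4. Four kinds of step need attention.

*A call edgeAt($v,d$) returns.* The node $v$ is $head$ or an end of a born edge, so it has been on $P$. It has a side $d$, by the tests at lines 5 and 13. Apply Statement 3 to the read of $h$ at line 20. If $h=cur(v,d)$, then $h$ is born and is returned. Otherwise $h=I.new[-d]$ for an open $I$, and $I.old[-d]=cur(v,d)$ at that read. The call returns $I.old[-d]$ unless $I$ commits before line 21. In that case it returns $h$, which equals $cur(v,d)$ just after the commit.

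*An Info $I$ is installed.* Only Statement 2 is at risk. The edge $f=I.old[\mathit{right}]$ was unclaimed, so it is live and is an old edge of no previously installed Info. This settles the case of an insertion.

For a deletion, let $e=I.old[\mathit{left}]$ and let $y$ be the node where $e$ and $f$ meet. Suppose $e$ is an old edge of a previously installed Info $J$. Since $e$ was claimed with the value reserved, Observation 2.3 shows that $J$ is deletion($e,f'$) for some edge $f'\ne f$ leaving $y$. If $J$ is open, then two live edges leave $y$. If $J$ has committed, then $y$ has left $P$, although $f$ is live. Both contradict Statement 1.

*A link CAS of $I$ succeeds.* Say it changes $v.link[-d]$ from $I.old[d]$ to $I.new[d]$. Since $I.old[d]$ is born, Statement 3 gives $I.old[d]=cur(v,-d)$. A commit of $I$ would have displaced $I.old[d]$ from this role for good. So $I$ is open, and Statement 3 is preserved.

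*An Info $I$ commits.* Its old edges form a subpath of $P$, and they are replaced by a path of new edges with the same outer ends. Only a fresh node can join $P$, so Statement 1 is preserved.

For Statement 3, consider an outer end $v=I.old[d].end[d]$. The committing process performed its link CAS on $v.link[-d]$ while $I$ was open. By Statements 2 and 3, the link was $I.old[d]$ or $I.new[d]$ just before that CAS, and hence $I.new[d]$ just after it. It has not changed since, because no link CAS expects an unborn edge. Thus the links of both outer ends are correct after the commit. The links of an inserted node are correct by construction. For all other links, $cur$ is unchanged and the second alternative of Statement 3 does not involve $I$. ∎

So a killed edge has a unique killer, which by Observation 2 is its owner. We will use two consequences:

- If the test at line 7 succeeds, then $e$ was live at line 6.
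- Whenever line 17 is reached, $I$ is the killer of $e$.

### Part 3: Linearizability

An update *wins* $e$ if its CAS at line 14 succeeds. This can happen only in its last iteration. An installed Info $I$ *belongs to* the update that won $I.old[\mathit{left}]$. By Observation 2.3 and Lemma 3.2, at most one Info belongs to the winner of $e$, and only that Info can kill $e$. It is an insertion if the winner is an insertBefore, and a deletion if the winner is a delete.

Operations take effect at the following points.

- A winning update takes effect when its Info commits. This is after its CAS at line 14 and before line 15 returns.
- A createCursor, a resetCursor, or a move that returns true takes effect at the time given by Lemma 3.4 for its last call to edgeAt.
- A destroyCursor takes effect when it is invoked.
- Any other completed operation takes effect at its last execution of line 6.

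We regard the points in the last three cases as extra steps that change nothing. Unfinished operations are omitted, except for winners whose Info has committed. For an operation that runs the loop,

$$\text{its last edge } e \text{ is live immediately before it takes effect.}\qquad(*)$$

Indeed, the commit of a winner's Info is the step that kills $e$. In the other cases, $e$ is born before line 5 and is still live at line 6.

Apply each operation, when it takes effect, to an abstract list $(L,S)$ obeying Section 3. We say that an abstract cursor *sits on* the edge of $P$ whose right end is its item.

**Lemma 4.**

1. *$L$ is always the sequence of nodes that follow $head$ on $P$.*
2. *Consider an iteration of the loop of an operation $op$ on $c$, and a time after the previous operation on $c$ takes effect and before $op$ does. If the edge $e$ of this iteration is live at that time, then $c$ sits on $e$, and its bits equal the values of $invDel$ and $invIns$ at the start of the iteration.*
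3. *Each completed operation returns the response required by the specification. Just after it takes effect, its cursor, unless destroyed, sits on the edge that the operation leaves in $c.edge$.*

*Proof.* We use induction on the sequence of linearization points. Neither $P$ nor $(L,S)$ changes between them.

*Statement 2.* Let $e_0,e_1,\dots$ be the edges of the iterations of $op$. By Statement 3, the previous operation leaves $c$ sitting on $e_0$, and both bits are false. Until $op$ takes effect, only updates through other cursors can affect $c$, and an update that does not kill the edge of $c$ leaves $c$ alone. When an Info $I$ kills this edge, there are three cases.

- If $I$ inserts before $c.item$, then $c$ keeps its item and $c.invIns$ is set.
- If $I$ is a deletion and $c$ sits on $I.old[\mathit{left}]$, then $c$ advances and $c.invDel$ is set.
- If $I$ is a deletion and $c$ sits on $I.old[\mathit{right}]$, then $c$ keeps its item and its bits.

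In each case $c$ now sits on $I.new[\mathit{right}]$, and lines 17–19 make exactly the same changes. Since $e_{i+1}$ is born when $e_i$ is killed, $c$ sits on each $e_i$ in turn, with the stated bits, for as long as that edge is live.

*Statements 1 and 3.* A createCursor or resetCursor obtains the first edge of $P$, by Lemma 3.4, and there is nothing to prove for destroyCursor. For any other operation, $(*)$ and Statement 2 show that, immediately before it takes effect, $c$ sits on $e$ and its bits equal the local variables. So the tests and responses at lines 8, 9, 11 and 13 agree with the specification.

A move that reaches line 12 takes effect when $f=cur(e.end[d],d)$. Then $f$ is the edge next to $e$ on $P$ in direction $d$, as required.

The commit of a winner's Info inserts a node before $c.item$ or removes $c.item$. The specification makes the same change to $L$, returns true, and leaves $c$ sitting on $I.new[\mathit{right}]$, in agreement with line 16. ∎

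Thus the implementation is linearizable.

## 6 Amortized Analysis

Fix a finite execution with $N$ operations, and let $C=\sum_u\dot c(u)$, summed over its updates. Every iteration of the main loop, other than the last one of an operation, executes line 17. Every complete iteration of the loop in help makes a recursive call. Hence the number of steps is

$$O(N+\text{number of executions of line 17}+\text{number of calls to help}).$$

**Lemma 5.** *Line 17 is executed at most $C$ times.*

*Proof.* Charge each execution to the pair $(I,c)$. As in the proof of Lemma 4.2, the Infos followed by one operation on $c$ commit at increasing times, all after the previous operation on $c$ takes effect. By $(*)$, they commit before the operation itself takes effect, if it ever does. So no pair is charged twice, and $c$ is active when $I$ commits. That commit occurs during the update $u$ to which $I$ belongs. Hence at most $\dot c(u)$ charged pairs contain $I$. ∎

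**Lemma 6.** *Suppose an update performs a CAS on $g.owner$ at line 14 (respectively, line 24). Then $g$ is both live and claimed at some time between the update's preceding execution of line 6 (respectively, line 22) and the moment just after this CAS.*

*Proof.* We first show that $g$ is live at some time in this interval. For line 14, it is live at line 6. For line 24, the edge $e$ is reserved at line 22, so it is live then and its right end $y$ is on $P$. By Lemma 3.4, $g=cur(y,\mathit{right})$ at some time during line 23. Either $g$ is live at that time, or $y$ has left $P$ since line 22 and $g$ was live just before it left.

If $g$ is already claimed at the time just found, we are done. Otherwise it is claimed later in the interval, at the latest by the CAS itself. It is live at that moment, by Observation 2.5. ∎

Assign each claimed edge to an update: either the update that won it, or the update to which the Info installed on it at line 24 belongs. An update is assigned at most two edges. It is pending whenever one of them is live and claimed, because it takes effect only at the commit that kills them. To *help* an update is to call help on one of its edges. Every call to help directly follows a CAS covered by Lemma 6, so an update helps only itself and updates that overlap it.

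**Lemma 7.** *There are at most $4C$ calls to help.*

*Proof.* We claim that an update never calls help twice on the same edge. Consider a call help($g$). Any call by this update that has already returned did so before the interval of Lemma 6, and its argument had been killed by then. Since $g$ is live at some time in that interval, it differs from those arguments.

It remains to consider the calls still on the stack. Order all nodes that have ever been on $P$ by placing each inserted node directly after its predecessor and leaving deleted nodes in place. Every born edge goes forward in this order. The argument of a recursive call starts where its caller's argument ends, so the arguments on the stack are distinct. This proves the claim.

It follows that an update $u$ makes at most $2(1+k(u))$ calls, where $k(u)$ is the number of other updates that overlap it. Count each overlapping pair at the invocation of its later member. When $u$ is invoked, it and the updates already running use distinct active cursors, so at most $\dot c(u)-1$ pairs are counted there. Therefore $\sum_u k(u)\le 2\sum_u(\dot c(u)-1)$, and so $\sum_u 2(1+k(u))\le 4C$. ∎

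Lemmas 5 and 7 bound the number of steps by $O(N+C)$, which is Property 3.

This bound also shows that the implementation is non-blocking. If only finitely many operations complete in an execution, then only finitely many are invoked, since there are finitely many processes. So $N+C$ is bounded over all prefixes, and the execution is finite. This completes Property 1. The next lemma supplies what remains of Property 4.

**Lemma 8.** *If no two pending updates ever have their cursors at equal or adjacent items, then no update helps another, and each performs at most four CAS steps, all successful.*

*Proof.* As long as no CAS at line 14 or 24 has failed, each update calls help only on edges that it claimed itself. A winning insertBefore claims one edge. A winning delete claims two, after which its call at line 25 commits its Info and thereby ends the loop at line 22. Because of line 27, each winner executes line 29 just once. Nobody else stores its new edges in those links, so both link CAS steps succeed, by Lemma 3.2 and 3.3.

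It therefore suffices to rule out a first failure at line 14 or 24. Suppose it is by an update $op$ on an edge $g$. Then $g$ was claimed by a different update $u$, and is assigned to $u$. Consider the time given by Lemma 6, when $g$ is live and claimed. At that time $u$ is pending and the edge it won is live.

The edge $e$ of the current iteration of $op$ is also live then. Indeed, either $e=g$, or $op$ has reserved $e$ and nobody has installed a deletion for it. So $op$ is pending too. By Lemma 4.2, the cursors of $u$ and $op$ are both at ends of $g$, contrary to the hypothesis. ∎

This completes the proof of Theorem 1.

## 7 Conclusion

When claims are permanent, extra work has only two sources. A cursor follows each update at most once, and an update helps each overlapping update on at most two edges. Both quantities can be counted directly.

The simplification has costs that Theorem 1 does not measure. Helping is recursive, unlike in [8], so an update may work through a whole chain of adjacent pending deletions. Edges add a level of indirection, and their $maker$ pointers keep old objects reachable. We make no claim about space or practical speed. As in [8], an individual move can be delayed indefinitely by a stream of updates at its cursor.

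## References

[1] G. Barnes. A method for implementing lock-free shared-data structures. In *Proc. SPAA*, 1993.

[2] F. Ellen, P. Fatourou, J. Helga and E. Ruppert. The amortized complexity of non-blocking binary search trees. In *Proc. PODC*, 2014.

[3] M. Fomitchev and E. Ruppert. Lock-free linked lists and skip lists. In *Proc. PODC*, pages 50–59, 2004.

[4] J. Gibson and V. Gramoli. Why non-blocking operations should be selfish. In *Proc. DISC*, 2015.

[5] M. Herlihy, V. Luchangco, M. Moir and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. In *Proc. PODC*, 2003.

[6] M. Herlihy and J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM Transactions on Programming Languages and Systems*, 12(3):463–492, 1990.

[7] J. Ko. The amortized analysis of a non-blocking chromatic tree. arXiv:1811.06383, 2018.

[8] N. Shafiei. Non-blocking doubly-linked lists with good amortized complexity. arXiv:1408.1935, 2014. Also in *Proc. OPODIS 2015*, LIPIcs 46, pages 35:1–35:17.

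[9] N. Shafiei. *Non-Blocking Data Structures Handling Multiple Changes Atomically*. PhD thesis, York University, 2015.

[10] H. Sundell and P. Tsigas. Lock-free deques and doubly linked lists. *Journal of Parallel and Distributed Computing*, 68:1008–1020, 2008.

[11] J. Turek, D. Shasha and S. Prakash. Locking without blocking: making lock based concurrent data structure algorithms nonblocking. In *Proc. PODS*, 1992.

[12] J. D. Valois. Lock-free linked lists using compare-and-swap. In *Proc. PODC*, 1995.

[13] Y. Wei, G. E. Blelloch, P. Fatourou and E. Ruppert. Practically and theoretically efficient garbage collection for multiversioning. arXiv:2212.13557.
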